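# Extended Boolean Matrix Decomposition Has a Quadratic Approximation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Extended Boolean matrix decomposition (EBMD) selects $k$ columns of an $m\times n$ Boolean matrix and describes every column as a union of selected columns minus another such union. Lu, Vaidya, Atluri and Hong proved that minimizing the reconstruction error is NP-hard. We show that hardness persists when an exact decomposition exists, and we determine, up to lower-order factors, how many columns are needed to overcome it. Suppose that $k$ columns give zero error, and fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm using $k\cdot2^{(\log mn)^{1-\varepsilon}}$ columns can always improve on the error of the all-zero reconstruction by an $\varepsilon$ fraction. Unless NP has deterministic $2^{N^{o(1)}}$-time algorithms, the same holds with $k^{2-\varepsilon}\,\mathrm{polylog}(mn)$ columns. Conversely, we give a polynomial-time algorithm that attains zero error with $O(k^2\log^3 mn)$ columns. Under the second assumption, the exponent 2 is therefore optimal.**

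## I. Introduction

A Boolean data set can be summarized by a few of its own records, called concepts, together with a rule for rebuilding each record from them. In Boolean matrix decomposition the rule is set union. The extended model of Lu, Vaidya, Atluri and Hong [1] also permits set difference, which can shorten the summary. For example,

$$
\begin{pmatrix}1&0&1&0\\1&1&0&0\\0&1&0&1\end{pmatrix}
=\begin{pmatrix}1&0\\1&1\\0&1\end{pmatrix}\odot
\begin{pmatrix}1&0&1&-1\\0&1&-1&1\end{pmatrix},
$$

where $1$ in the last matrix includes a concept and $-1$ excludes it. Two columns suffice here. With unions alone, all four would have to be selected.

The main theorem of [1] states that deciding whether $k$ columns achieve error at most $t$ is NP-complete. Its proof makes exclusion too expensive to use, and so inherits the hardness of the union-only problem. That argument cannot reach $t=0$, because the exact union-only problem is easy: select one copy of each nonzero column that is not a union of strictly smaller columns. It also leaves open whether a modest number of extra concepts would make the problem tractable.

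We answer both questions. Suppose that the input has an exact decomposition with $k$ concepts. The all-zero reconstruction has error $\|A\|_1$, the number of ones in $A$. We prove that it is NP-hard to achieve error at most $(1-\varepsilon)\|A\|_1$, even with $k\cdot2^{(\log mn)^{1-\varepsilon}}$ concepts. If 3SAT has no deterministic $2^{N^{o(1)}}$-time algorithm, then $k^{2-\varepsilon}\,\mathrm{polylog}(mn)$ concepts do not suffice either. With $O(k^2\log^3mn)$ concepts, the error can be brought to zero in polynomial time. Thus, under this assumption, the best polynomial-time guarantee changes from essentially none to exact recovery at exponent 2.

Section II discusses earlier work, and Section III fixes the model and the problems. Section IV proves the lower bounds. Section V gives the matching algorithm, and Section VI concludes.

## II. Related Work

Miettinen studied column-based Boolean decomposition with unions only [3], and proved strong inapproximability for the associated positive-negative partial set cover problem [4]. These lower bounds concern instances with positive optimal error. EBMD was introduced in [1] and applied to role mining in [2]. The approximation algorithms for binary low-rank approximation in [5], [6] allow concepts that are not input columns, and their running times are exponential in the rank.

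Our reductions pass through a form of red-blue set cover [7], which is the depth-three case of minimum monotone satisfying assignment (MMSA). The PCP argument in Section IV-B follows Dinur and Safra [8]. Exact EBMD is an instance of depth-four MMSA, for which Chlamtáč, Makarychev and Vakilian [9] give ratio $\tilde O(N^{1/3})$ on circuits with $N$ gates and variables. Our algorithm borrows their pattern of guessing one element, solving a linear program and making partial progress. Its guarantee is polynomial in $k$ and only polylogarithmic in the input size. General depth-four MMSA has no such guarantee unless FPT = W[2] [11].

Marx [10] used hashing to stop a large solution from mixing incompatible choices; see also [11]. Section IV-C uses hashing for the same purpose, arranged in a tree as in Merkle [12]. Its top-down decoding resembles local list recovery of tensor codes [13]. Amplifying a gap with an extractor goes back to Zuckerman [14]. Repeating rows to forbid a choice is already used in [1].

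## III. EBMD

We identify a column with the set of rows in which it has a one. Logarithms are binary unless written $\ln$.

*Definition 1 (EBMD product [1]):* For $C\in\{0,1\}^{m\times k}$ and $X\in\{-1,0,1\}^{k\times n}$, column $j$ of $C\odot X$ is

$$\bigcup_{i:\,x_{ij}=1}C_i\ \setminus\bigcup_{i:\,x_{ij}=-1}C_i .$$

*Definition 2 (Optimal error):* Let $\mathrm{err}_k(A)$ be the minimum of $\|A-C\odot X\|_1$ over all $X$ and all $C$ consisting of at most $k$ columns of $A$. Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.

### A. Problems

*Problem 1 (Decision EBMD [1]):* Given $A$, $k$ and $t$, is $\mathrm{err}_k(A)\le t$?

The *1-0 error free* variant also forbids reconstructing a one as a zero. The *0-1 error free* variant forbids the reverse. We prove hardness for a much less demanding task.

*Problem 2 (Gap EBMD):* Fix $\varepsilon\in(0,1)$ and a function $K=K(k,m,n)$. Given an $m\times n$ Boolean matrix $A$ and an integer $k\ge1$, distinguish

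$$\mathrm{err}_k(A)=0\qquad\text{from}\qquad \mathrm{err}_K(A)>(1-\varepsilon)\|A\|_1 .$$

## IV. Computational Complexity

*Theorem 1:* Fix $\varepsilon\in(0,1)$ and $\nu\ge0$.

(a) Gap EBMD is NP-hard for $K=k\cdot2^{(\log mn)^{1-\varepsilon}}$.

(b) Gap EBMD with $K=k^{2-\varepsilon}(\log mn)^\nu$ has no polynomial-time algorithm, unless 3SAT on formulas of size $N$ can be decided in deterministic time

$$\exp\!\big(\exp(O(\sqrt{\log N}\,\log\log N))\big)=2^{N^{o(1)}}.$$

The assumption in (b) follows from the Exponential Time Hypothesis. Both parts use the matrix construction in Section IV-A. Throughout, we pad input formulas so that they are sufficiently large.

### A. From Tests to Matrices

*Definition 3 (Test system):* A test system consists of a finite set $R$ of *elements* with positive integer weights, and families $\mathcal V_1,\dots,\mathcal V_T$ of subsets of $R$. The members of $\mathcal V_j$ are the *views* of test $j$. A set $Y\subseteq R$ *passes* test $j$ if it contains a view of that test.

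*Lemma 1:* Consider a test system and positive integers $K,\beta$. Suppose that $2^\beta$ is at least $TK$, at least the total weight of $R$, and at least every $|\mathcal V_j|$. In time $2^{O(\beta)}$ one can construct a matrix $A\ne0$ with the following properties.

(i) If a set of weight at most $L$ passes all tests, then $\mathrm{err}_{L+8\beta T}(A)=0$.

(ii) If every set of weight at most $K$ passes at most $s$ tests, where $s\ge1$, then

$$\mathrm{err}_K(A)\ge\Big(1-\frac{s+2}{T}\Big)\|A\|_1 .$$

Proof. Replace each element of weight $\omega$ by $\omega$ copies, and put all of them in every view that contained the element. This preserves both hypotheses, so we may assume unit weights. Give the elements distinct $\beta$-bit names. Do the same for the views within each test.

A *block* is a group of $T$ rows that belong to exactly the same columns. The rows of $A$ are:

- a blue row $(j,\theta)$ for each $j\in[T]$ and $\theta\in\{0,1\}^\beta$;
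- a red block $(j,V,r)$ for each $r\in V\in\mathcal V_j$;
- a block $J$, and a block $J_{i,e}$ for each $i\in[\beta]$ and $e\in\{0,1\}$.

Let $G$ consist of all blue rows, all red blocks and $J$. Let $W_{j,i,e}$ consist of the blue rows $(j,\cdot)$ and the red blocks $(j,V,\cdot)$ for which bit $i$ of the name of $V$ is $e$. Let $W_{i,e}$ consist of the red blocks $(\cdot,\cdot,r)$ for which bit $i$ of the name of $r$ is $e$. The columns are:

- *view columns* $c_{j,V}$, consisting of the blue rows $(j,\cdot)$ and the red blocks $(j,V,\cdot)$;
- *element columns* $c_r$, consisting of the red blocks $(\cdot,\cdot,r)$;
- *auxiliary columns* $G$, $G\setminus W_{j,i,e}$ and $G\setminus W_{i,e}$;
- *masks* $M_{i,e}=J_{i,e}\cup\{(j,\theta):\theta_i\ne e\}$;
- *targets* $a_\theta=\{(j,\theta):j\in[T]\}$, each repeated $\rho$ times.

Here $\rho$ is the total number of ones in the non-target columns. Hence $\|A\|_1=\rho(2^\beta T+1)$. The size and construction time are $2^{O(\beta)}$.

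For (i), let $Y$ pass all tests, and choose a view $V^{(j)}\subseteq Y$ of each test $j$. Select all auxiliary columns, all masks, the columns $c_{j,V^{(j)}}$, and the columns $c_r$ with $r\in Y$. Their number is at most

$$(1+2\beta T+2\beta)+2\beta+T+L\le L+8\beta T .$$

Write $V_i$ and $r_i$ for the bits of the names. The remaining columns are represented by

$$c_{j,V}=G\setminus\bigcup_i(G\setminus W_{j,i,V_i}),\qquad c_r=G\setminus\bigcup_i(G\setminus W_{i,r_i}),$$

$$a_\theta=\bigcup_j c_{j,V^{(j)}}\ \setminus\Big(\bigcup_{r\in Y}c_r\ \cup\ \bigcup_iM_{i,\theta_i}\Big).$$

For (ii), we may assume $s<T$. Select any $K$ or fewer columns, and let $Y=\{r:c_r\text{ is selected}\}$. For at least $2^\beta-K$ values of $\theta$, no copy of $a_\theta$ is selected. Fix such a $\theta$ and any reconstruction $a'$ of $a_\theta$. We claim that its error is at least $T-s$.

If $a'$ meets a block, it contains the whole block and has error at least $T$. So assume that it meets no block.

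Every auxiliary column contains all blue rows, except possibly those of one test. If an auxiliary column is excluded, then $|a'\cap a_\theta|\le1$, and the claim follows. So assume that none is excluded.

The block $J$ lies in all auxiliary columns and in no others. Since nothing removes $J$, no auxiliary column is included. No mask is included either, since $J_{i,e}$ lies only in $M_{i,e}$.

Consequently, if $(j,\theta)\in a'$, then some view column $c_{j,V}$ is included. For each $r\in V$, the block $(j,V,r)$ must be removed. Apart from auxiliary columns, it lies only in $c_{j,V}$ and $c_r$. Thus $c_r$ is excluded, and in particular selected. It follows that $V\subseteq Y$, so $Y$ passes test $j$. This happens for at most $s$ values of $j$, which proves the claim.

Summing over the copies of these targets and using $2^\beta\ge TK$ gives

$$\frac{\mathrm{err}_K(A)}{\|A\|_1}\ge\frac{(2^\beta-K)(T-s)}{2^\beta T+1}\ge\Big(1-\frac1T\Big)^2\Big(1-\frac sT\Big)\ge1-\frac{s+2}{T}.\qquad\square$$

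### B. NP-Hardness

We use the following PCP theorem of Dinur, Fischer, Kindler, Raz and Safra [15], in the form stated in [16, Theorem 1.5].

*Fact 1:* Fix $\gamma\in(0,1)$, and put $\sigma=2^{-(\log N)^{1-\gamma}}$ for inputs of size $N$. Every language in NP has a nonadaptive PCP verifier with $O(\log N)$ random bits, a constant number $q$ of queries, alphabet size $\mathrm{poly}(1/\sigma)$, perfect completeness and soundness error $\sigma$.

Proof of Theorem 1(a). Apply Fact 1 to 3SAT with $\gamma=\varepsilon/2$. Create one test for each random string. By repeating all tests equally often, we may assume $N\le T\le N^{O(1)}$.

The elements are the pairs $(p,y)$, where $p$ is a queried proof position and $y$ is a symbol. The weight of $(p,y)$ is the number $\deg(p)$ of tests that query $p$. The views of a test are its accepting answers, written as sets of pairs. Put

$$g=\lfloor\sigma^{-1/(4q)}\rfloor,\qquad k=gT,\qquad K=g^2T .$$

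Lemma 1 applies with $\beta=O(\log N)$, and so runs in polynomial time.

If the formula is satisfiable, a correct proof gives a set of weight at most $qT$ that passes all tests. Since $q+8\beta\le g$, we obtain $\mathrm{err}_k(A)=0$.

Suppose that it is unsatisfiable, and let $Y$ have weight at most $K$. Put $Y_p=\{y:(p,y)\in Y\}$. Since $\sum_p\deg(p)|Y_p|\le g^2T$, at most $T/g$ tests query a position with $|Y_p|>g^3$.

Form a random proof by choosing independently and uniformly from each nonempty $Y_p$, and arbitrarily elsewhere. Every other test passed by $Y$ accepts this proof with probability at least $g^{-3q}$. By soundness, there are at most $\sigma g^{3q}T\le T/g$ such tests.

Lemma 1 with $s=2T/g$ now gives $\mathrm{err}_K(A)\ge(1-4/g)\|A\|_1>(1-\varepsilon)\|A\|_1$. Finally, $mn=N^{O(1)}$, so $K/k=g\ge2^{(\log mn)^{1-\varepsilon}}$. □

*Corollary 1:* Decision EBMD and both of its one-sided variants are NP-complete even for $t=0$. Unless P = NP, none of the three minimization problems has a polynomial-time algorithm with a finite approximation ratio.

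Proof. A proposed decomposition can be checked in polynomial time. At $t=0$ the three problems coincide, and Theorem 1(a) applies. An algorithm with a finite ratio must return zero error whenever the optimum is zero. □

This includes the 0-1 error free variant, the one problem of the six in [1] for which that paper proves no complexity result.

### C. The Nearly Quadratic Gap

Lemma 1 spends about $T$ columns on the views. To obtain a gap close to $k$, we need a test system in which a correct proof has very few elements, while a cheating set needs nearly $T$ elements. We build it from a tree of hash values.

We use the PCP theorem and two constructions of Guruswami, Umans and Vadhan. The latter are stated with their free constants set to $1$ and $1/2$, respectively. "Explicit" means computable in time polynomial in the bit lengths and $1/\eta$.

*Fact 2 [17]:* There are a constant $\delta>0$ and a polynomial-time reduction from 3SAT to 3CNF formulas that preserves satisfiability and has the following property. If the input is unsatisfiable, every assignment violates at least a $\delta$ fraction of the output clauses.

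*Fact 3 [18]:* For $2\le T\le2^\lambda$ and $\eta\in(0,1)$, there is an explicit map $\Gamma:\{0,1\}^\lambda\times[D]\to[M]$ such that $D=O((\lambda\log T/\eta)^2)$ is a power of two, $M\le D^2T^2$, and

$$|\Gamma(Z\times[D])|\ge(1-\eta)D|Z|\qquad\text{whenever }|Z|\le T .$$

*Fact 4 [18]:* Let $N,T$ be powers of two with $N^2\le T$, and let $\eta\in(0,1)$. There is an explicit map $E:[T]\times[w]\to[N]$, with $w=(\log T/\eta)^{O(1)}$, that is an extractor for min-entropy $2\log N$ with error $\eta$. That is, if $j$ has at least this min-entropy and $i$ is independent and uniform, then $E(j,i)$ is within statistical distance $\eta$ of uniform.

Say that $j$ *oversamples* $B\subseteq[N]$ if $\Pr_i[E(j,i)\in B]>|B|/N+\eta$. Fewer than $N^2$ indices oversample any fixed $B$. Otherwise the uniform distribution on those indices would contradict Fact 4.

The next lemma is the standard peeling property of such expanders.

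*Lemma 2:* Let $\Gamma$ be as in Fact 3, and let $Z$ be a nonempty set of at most $T$ strings. There is a map $\mathrm{dec}:[M]\to Z$ such that each $y\in Z$ satisfies $\mathrm{dec}(\Gamma(y,z))=y$ for at least $(1-2\eta)D$ seeds $z$.

Proof. Suppose that $u$ values are taken exactly once on $Z\times[D]$. Then

$$D|Z|\ge u+2\big(|\Gamma(Z\times[D])|-u\big),$$

so $u\ge(1-2\eta)D|Z|$. Some $y\in Z$ therefore accounts for at least $(1-2\eta)D$ of these values. Decode them to $y$, delete $y$, and repeat on the remaining set. No remaining string takes an assigned value, so the assignments never conflict. Extend the map arbitrarily. □

Proof of Theorem 1(b). Start with a formula from Fact 2. Add unused variables and repeat the clauses as evenly as possible, so that there are exactly $N=2^{d^2}$ variables and $N$ clauses, for an integer $d$. This increases the size polynomially and at worst halves the gap, which we still call $\delta$. Set

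$$h=\lceil14/\varepsilon\rceil,\quad T=N^h,\quad b=2^d,\quad \eta=\frac{\delta}{11d},\quad \mu=3\log T,\quad\lambda=b\mu .$$

Take $\Gamma$ and $E$ from Facts 3 and 4. Then $D\le b^2d^{O(1)}$ and $w\le d^{O(1)}$. For large $d$, the integer $D$ divides $N$ and $M\le T^3$. We may thus regard each value of $\Gamma$ as a $\mu$-bit string.

*Elements.* Put the variables at the leaves of a complete $b$-ary tree of height $d$. A *position* is a pair $(u,\mathbf z)$, where $u$ is a node of height $\ell$ and $\mathbf z\in[D]^\ell$. The number of positions is at most

$$(d+1)ND^d\le N^3d^{O(d)}\le N^4 .$$

A leaf position has two possible labels, $0^\lambda$ and $1^\lambda$, standing for false and true. At any other position, a label is a $\lambda$-bit string divided into $b$ parts of $\mu$ bits each. The elements are all pairs (position, label). Each has weight $T$.

For the $i$th child $u'$ of a node $u$, the *hash condition* on a labeling $\pi$ is

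$$\text{part $i$ of }\pi(u,(\mathbf z,z))=\Gamma(\pi(u',\mathbf z),z).\tag{1}$$

*Tests.* Test $j\in[T]$ samples the $w$ clauses numbered $E(j,i)$, $i\in[w]$, with multiplicity. It also samples the $w$ seeds $E(j,i)\bmod D$, with residues taken in $[D]$. It reads all positions $(u,\mathbf z)$ such that:

- $u$ is a variable of a sampled clause, or an ancestor of such a variable; and
- every coordinate of $\mathbf z$ is a sampled seed.

A view is a labeling of these positions that satisfies all sampled clauses and every instance of (1) whose two positions are both read.

A test reads at most $3(d+1)w^{d+1}$ positions. Hence its views can be enumerated, and Lemma 1 applied, in time $2^{O(\beta)}$, where

$$\beta=2^{O(d\log d)}=N^{o(1)},\qquad k=N^5T,\qquad K=T^2/N^3 .$$

*Completeness.* Label the leaves with a satisfying assignment, and use (1) to label all other positions from the bottom up. The resulting set has weight at most $N^4T$ and passes every test. Since $N^4T+8\beta T\le k$, we have $\mathrm{err}_k(A)=0$.

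*Soundness.* Suppose that the formula is unsatisfiable. Let $Y$ have weight at most $K$, so that $|Y|\le T/N^3$. We show that $Y$ passes at most $T/N$ tests.

For each non-root position $p$, apply Lemma 2 to the labels that $Y$ contains at $p$. Call the resulting map $\mathrm{dec}_p$. Extend it to all $\mu$-bit strings using a fixed legal label. If $Y$ has no label at $p$, use a constant map to a legal label.

A seed $z$ is *bad* for a non-root element $(p,y)\in Y$ if $\mathrm{dec}_p(\Gamma(y,z))\ne y$. At most a $2\eta$ fraction of the seeds are bad for each such element.

Each root element $((\mathrm{root},\mathbf z),y)\in Y$ determines an assignment $x^{\mathbf z,y}$ to all variables, as follows. Give the root the label $y$. Once a node of height $\ell\ge1$ has a label, give its $i$th child $u'$ the label obtained by applying $\mathrm{dec}_{(u',(z_1,\dots,z_{\ell-1}))}$ to part $i$. The leaf labels form $x^{\mathbf z,y}$. This assignment does not depend on any test.

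Associate a subset of $[N]$ with each element of $Y$:

- for a non-root element, the numbers whose residue modulo $D$ is bad for it;
- for a root element, the clauses satisfied by its assignment.

These sets have density at most $2\eta$ and $1-\delta$, respectively. Call a test *typical* if it oversamples none of them. At most $N^2|Y|\le T/N$ tests are not typical. It remains to show that $Y$ passes no typical test.

Suppose that a typical test has a view $\pi\subseteq Y$. Draw $z_1,\dots,z_d$ independently and uniformly from its $w$ sampled seeds, counted with multiplicity. Put $\mathbf z=(z_1,\dots,z_d)$ and $y=\pi(\mathrm{root},\mathbf z)$.

Fix a variable in a sampled clause, and let $u_0,\dots,u_d$ be its path to the root. Write

$$p_\ell=(u_\ell,(z_1,\dots,z_\ell)),\qquad y_\ell=\pi(p_\ell).$$

The element $(p_{\ell-1},y_{\ell-1})$ belongs to $Y$ and depends only on $z_1,\dots,z_{\ell-1}$. Since the test is typical, $z_\ell$ is bad for it with conditional probability at most $3\eta$.

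If none of these $d$ bad events occurs, then (1) shows that the top-down decoding recovers $y_{d-1},\dots,y_0$ in turn. Thus $x^{\mathbf z,y}$ disagrees with $\pi$ on this variable with probability at most $3d\eta$.

The view $\pi$ satisfies every sampled clause. So each sampled clause is violated by $x^{\mathbf z,y}$ with probability at most $9d\eta$. For some outcome $\mathbf z$, the assignment $x^{\mathbf z,y}$ therefore violates at most a $9d\eta=9\delta/11$ fraction of the sampled clauses. But the test is typical, so this fraction is at least $\delta-\eta\ge10\delta/11$. This is a contradiction.

*Parameters.* Lemma 1 with $s=T/N$ gives

$$\mathrm{err}_K(A)\ge(1-3/N)\|A\|_1>(1-\varepsilon)\|A\|_1 .$$

Moreover, $\log mn=O(\beta)=N^{o(1)}$, and so

$$\frac{K}{k^{2-\varepsilon}}=N^{2h-3-(2-\varepsilon)(h+5)}=N^{\varepsilon h-13+5\varepsilon}\ge N\ge(\log mn)^\nu .$$

A polynomial-time algorithm for the stated gap problem would thus decide the formula in time $2^{O(\beta)}$. Since $d=\sqrt{\log N}$, this is the claimed bound. □

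## V. A Matching Algorithm

*Theorem 2:* There is a deterministic polynomial-time algorithm that, given $A$ and $1\le k\le n$, either correctly reports that $\mathrm{err}_k(A)>0$, or returns an exact decomposition with at most

$$4k^2\ln(2k)\,(1+\ln mn)^2$$

columns of $A$.

Let $S$ be a set of selected columns. Call a column $c$ *clean for* a column $a$ if every row of $c\setminus a$ lies in some member of $S$ that is disjoint from $a$. A one-entry $(i,a)$ is *served* if some $c\in S$ contains $i$ and is clean for $a$. Enlarging $S$ keeps served entries served.

*Lemma 3:* The set $S$ admits an exact decomposition if and only if it serves every one-entry. In that case, a decomposition can be found in polynomial time.

Proof. In an exact representation of $a$, every excluded column is disjoint from $a$. Every included column is therefore clean for $a$, and the included columns cover $a$. Conversely, exclude all members of $S$ that are disjoint from $a$, and include all members that meet $a$ and are clean for it. If all one-entries of $a$ are served, the result is $a$. □

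Let $U$ be the set of unserved one-entries. For a column $c$, put $w_a=|\{i\in c:(i,a)\in U\}|$. Let $\mathrm{LP}(c)$ be the following program, in which $a$ and $e$ range over the columns:

$$
\begin{aligned}
\text{maximize }\ &\sum_a w_ay_a\\
\text{subject to }\ &\sum_e x_e\le k,\qquad x_e\ge0,\qquad 0\le y_a\le1,\\
&y_a\le\sum_{e:\ r\in e,\ e\cap a=\varnothing}x_e\qquad\text{for all $a$ and all $r\in c\setminus a$.}
\end{aligned}
$$

**Algorithm 1** Exact EBMD

Start with $S=\varnothing$. While $U\ne\varnothing$, do the following.

1. Solve $\mathrm{LP}(c)$ for every column $c$. If all values are below $|U|/k$, report that $\mathrm{err}_k(A)>0$ and stop. Otherwise, fix a column $c$ and a solution $(x,y)$ of value at least $|U|/k$.
2. Put $W(\tau)=\sum_{a:\,y_a\ge\tau}w_a$. Among the positive values of $y$, choose $\tau$ to maximize $\tau W(\tau)$.
3. Greedily cover the pairs $(a,r)$ with $y_a\ge\tau$ and $r\in c\setminus a$. Here a column $e$ covers $(a,r)$ if $r\in e$ and $e\cap a=\varnothing$.
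4. Add $c$ and the covering columns to $S$, and update $U$.

Finally, return the decomposition given by Lemma 3.

Proof of Theorem 2. Suppose that a set $S^*$ of at most $k$ columns gives an exact decomposition. By Lemma 3, some $c\in S^*$ serves at least $|U|/k$ entries of $U$ with respect to $S^*$. Let $x$ be the indicator vector of $S^*$. Let $y_a$ indicate whether $c$ is clean for $a$ with respect to $S^*$. This is a feasible solution of $\mathrm{LP}(c)$ of value at least $|U|/k$. Hence any report in Step 1 is correct.

Consider a round that passes Step 1, and put $F=\tau W(\tau)$. For every $\xi\in(0,1]$, we have $W(\xi)\le\min\{|U|,F/\xi\}$. Therefore

$$\frac{|U|}{k}\le\sum_aw_ay_a=\int_0^1W(\xi)\,d\xi\le\frac{|U|}{2k}+F\ln(2k).$$

Rearranging gives

$$\frac1\tau\le2k\ln(2k)\,\frac{W(\tau)}{|U|}.\tag{2}$$

The vector $x/\tau$ is a fractional cover of the pairs in Step 3. It has total weight at most $k/\tau$, and there are at most $mn$ pairs. Put $H=1+\ln mn$. By Lovász [19], greedy set cover on at most $mn$ points uses at most $H$ times the weight of any fractional cover. By (2), the number of columns added in this round is at most

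$$1+\frac{Hk}{\tau}\le\frac{2Hk}{\tau}\le4Hk^2\ln(2k)\,\frac{W(\tau)}{|U|}.$$

Afterwards, $c$ is selected and is clean for every $a$ with $y_a\ge\tau$. So at least $W(\tau)\ge1$ further entries are served, and there are at most $mn$ rounds.

If a round reduces $|U|$ from $u$ to $u'$, then

$$\frac{W(\tau)}{u}\le\frac{u-u'}{u}\le\sum_{i=u'+1}^{u}\frac1i .$$

The fractions $W(\tau)/|U|$ therefore sum to at most $H$ over all rounds. Hence $|S|\le4k^2\ln(2k)H^2$. □

Theorem 2 solves Gap EBMD in polynomial time for some $K=O(k^2\log^3mn)$. Thus the exponent in Theorem 1(b) is best possible.

*Corollary 2:* For $A\neq0$, let $\kappa$ be the least number of columns in an exact decomposition. In polynomial time, $\kappa$ can be approximated within a factor

$$O\big(\min\{\kappa\log^3mn,\ \sqrt n\,\log^{3/2}mn\}\big).$$

Under the assumption of Theorem 1(b), no polynomial-time algorithm achieves a factor $\kappa^{1-\varepsilon}(\log mn)^\nu$ for fixed $\varepsilon\in(0,1)$ and $\nu\ge0$.

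Proof. Run Algorithm 1 for $k=1,2,\dots$ until it succeeds, which happens at some $k\le\kappa$. The output size is at most both $n$ and $4\kappa^2\ln(2\kappa)H^2$, and hence at most their geometric mean. This gives both upper bounds. An algorithm with the stated smaller factor would solve the gap problem in Theorem 1(b). □

## VI. Conclusion

Set difference makes column-based decomposition NP-hard even on noiseless data. On such data, $O(k^2\log^3mn)$ concepts suffice for exact reconstruction in polynomial time. Unless NP has deterministic $2^{N^{o(1)}}$-time algorithms, $k^{2-\varepsilon}\,\mathrm{polylog}(mn)$ concepts do not suffice to guarantee even a constant-fraction improvement over the all-zero reconstruction.

Two questions remain. We do not know whether the nearly quadratic lower bound follows from P ≠ NP alone. Also, Theorem 2 gives no error guarantee when $\mathrm{err}_k(A)>0$, and the best trade-off between concepts and error in that case is open.
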